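# The Price of Estimating Copula and Marginals Separately: Minimax Regression via Sklar's Theorem and Graded Checkerboards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schärer and Trutschnig showed that a regression function can be estimated consistently by estimating the copula from the ranks and inserting the empirical marginals afterwards. We ask how much accuracy this separation costs. For copulas whose density is Lipschitz in the covariate, we first determine the minimax risk, up to constants, for each continuous and integrable distribution of the response. We then compare the best estimator of the separated form with this benchmark. For the mean absolute error, and also for the maximal absolute error, one rank-based copula estimator is optimal for all marginals at once. For the error at a point no such estimator exists, and the unavoidable loss is a factor of exact order $(\log n)^{1/9}$. The loss disappears if the sizes of the responses may determine the resolution of the checkerboard. In particular, the classical pointwise rate $n^{-1/3}$ is attainable exactly when the response has a finite moment of order $3/2$.

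*2020 MSC:* 62G08, 62H05, 62C20, 62G32

## 1 Introduction

Sklar's theorem splits a bivariate distribution into a copula and two marginals, and so suggests a way of estimating the regression function of $Y$ on $X$: estimate the three parts separately and reassemble them. Noh et al. (2013) did this with parametric copulas, and Janssen et al. (2016) with Bernstein copulas.

Extending work of Kaiser and Trutschnig (2025) on uniform marginals, Schärer and Trutschnig (2026) used empirical checkerboard and Bernstein approximations. For copulas with a continuous Markov kernel they proved uniform consistency of the estimated conditional distribution functions. Under a uniform integrability assumption they deduced consistency of the estimated conditional mean. Ansari and Wiesel (2026) later obtained the rate $O(n^{-1/3})$ for the checkerboard copula, in an integrated distance between kernels and under a weaker Lipschitz condition than ours.

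These results do not tell us whether the separation itself loses anything. A copula estimator only sees ranks. It therefore weights the observations in the same way whether the response is an insurance payment or its logarithm, although the two tails may call for very different amounts of smoothing. Can one choice of weights be right for every marginal?

In this paper we answer that question for copula densities that are Lipschitz in the covariate. We compute the minimax risk for each individual marginal and show that the price of separation is bounded for the mean and the maximal error, but of exact order $(\log n)^{1/9}$ for the pointwise error. The lower bound holds for all copula estimators, including nonlinear and data-tuned ones. The usual square checkerboard loses a power of $n$. To our knowledge, neither the risks for individual marginals nor the price of separation has been determined before.

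The closest question we know is that of Bickel and Ritov (2003), who showed that a rate-optimal density estimator cannot be efficient for all bounded linear functionals at once. Their functionals are estimable at rate $n^{-1/2}$, whereas ours are not. Our answer resembles the pointwise price of adaptation to unknown smoothness (Lepski, 1990), although here the smoothness is known.

Several ideas in the proofs are borrowed. The minimax lower bounds use the methods of Le Cam and Assouad (compare Donoho and Liu, 1991). The obstruction to separation is a bias–variance trade-off in the spirit of Low (1995) and Derumigny and Schmidt-Hieber (2023), combined with the use of stable variables familiar from factorization theory (Maurey, 1974). Bandwidths attached to individual observations appear in Abramson (1982), and scale-dependent additive penalties in Dümbgen and Spokoiny (2001).

Section 2 introduces the model and our tools. Section 3 states the main results and proves the lower bounds. Sections 4 and 5 construct estimators attaining them, and Section 6 contains consequences and examples.

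## 2 Notation and Preliminaries

We write $\mathbb I=[0,1]$, $\lambda$ for Lebesgue measure, $\Pi$ for the product copula and $\mu_A$ for the measure of a copula $A$. The *cells* of resolution $N$ are $I_1^N=[0,\frac1N]$ and $I_l^N=(\frac{l-1}N,\frac lN]$ for $2\le l\le N$. The one containing $t$ is $I^N(t)$. A cell is *dyadic* if $N\in\{1,2,4,\dots\}$.

Fix $L>0$. The constants $C,C_1,\dots$ and those hidden in $\lesssim$ and $\asymp$ depend only on $L$. Throughout, $n$ exceeds a threshold depending only on $L$.

### 2.1 Sklar Estimators and Their Risks

Let $\mathcal C_L$ be the class of copulas having a density $c$ with
$$|c(u,v)-c(u',v)|\le L|u-u'|\qquad(u,u',v\in\mathbb I).$$
We may assume that all sections of $c$ integrate to one, so $0\le c\le1+L$. These copulas have the continuous Markov kernel $K_A(u,dv)=c(u,v)\,dv$. Every Frank copula, and every Ali–Mikhail–Haq copula with parameter below one, lies in some $\mathcal C_L$.

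Let $\mathcal G$ be the set of continuous distribution functions with finite mean. The quantile function $g$ of $G\in\mathcal G$ is strictly increasing and integrable on $(0,1)$. We observe a sample $(X_i,Y_i)_{i\le n}$ with copula $A\in\mathcal C_L$, continuous first marginal $F$ and second marginal $G\in\mathcal G$. Its ranks are $(R_i,S_i)$ and its empirical marginals are $F_n,G_n$.

All estimators constructed below use the covariates only through $F_n$. We may therefore take $F$ to be uniform and write
$$(X_i,Y_i)=(U_i,g(V_i)),\qquad (U_i,V_i)\sim A,\qquad r(x)=\int_0^1g(v)c(x,v)\,dv.$$
The three risks of an estimator $\hat r$ of the regression function $r$ are
$$\mathcal R_{\rm mean}(\hat r,G)=\sup_{A\in\mathcal C_L}\mathbb E\|\hat r-r\|_1,\qquad 
\mathcal R_{\max}(\hat r,G)=\sup_{A\in\mathcal C_L}\mathbb E\sup_{x\in\mathbb I}|\hat r(x)-r(x)|,$$
$$\mathcal R_{\rm pt}(\hat r,G)=\sup_{A\in\mathcal C_L}\sup_{x\in\mathbb I}\mathbb E|\hat r(x)-r(x)|.$$
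For $\diamond\in\{{\rm mean},{\rm pt},\max\}$, let $\mathcal R^*_\diamond(G)$ be the infimum over all estimators, including those which know $F$ and $G$.

**Definition 2.1.** A *Sklar estimator* has the form
$$\hat r(x)=\sum_{i=1}^nY_i\,\hat K\big(F_n(x),I^n_{S_i}\big),$$
where $\hat K$ is a Markov kernel of a copula and depends on the sample only through the ranks. The *price of separation* is
$$P_\diamond(n)=\inf_{\hat r\text{ Sklar}}\ \sup_{G\in\mathcal G}\ \frac{\mathcal R_\diamond(\hat r,G)}{\mathcal R^*_\diamond(G)}.$$

Thus $\hat r(x)$ is the conditional mean obtained by inserting $F_n$ and $G_n$ into $\hat K$. Both estimators of Schärer and Trutschnig have this form.

### 2.2 The Tail Profile

Put $J=\lfloor\log_2n\rfloor$ and $t_k=2^{k-J-1}$. The intervals $T_0=(0,t_0]$ and $T_k=(t_{k-1},t_k]$, $1\le k\le J$, partition $(0,\frac12]$, and $2^{k-2}\le n\lambda(T_k)\le2^k$. With $D(t)=g(1-t)-g(t)$, the *tail profile* $a=(a_0,\dots,a_J)$ of $G$ is
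$$a_k=2^{-k/3}\int_{T_k}D\,d\lambda.$$
Besides its $\ell^p$-norms we need
$$\|a\|_*=\sup_{z\in\mathcal Z}\sum_ka_kz_k,\qquad 
\mathcal Z=\Big\{z\in[0,\infty)^{J+1}:\ \sum_{k\le m}z_k^3\le m+1\text{ for }0\le m\le J\Big\}.$$
Clearly $\|a\|_\infty\le\|a\|_2\le\|a\|_{3/2}\le\|a\|_*$. The definition of $a$ and the monotonicity of $D$ give
$$D(t_{k-1})\lesssim n2^{-2k/3}a_{k-1}\quad(k\ge1),\qquad \int_0^{1/2}D\,d\lambda\lesssim n^{1/3}\|a\|_\infty.\tag{2.1}$$
The first of these bounds, and Hölder's inequality on each $T_k$, yield respectively
$$\Big(\int_{t_0}^{1/2}D^{3/2}d\lambda\Big)^{2/3}\lesssim n^{1/3}\|a\|_{3/2}\lesssim\|g\|_{3/2}.\tag{2.2}$$

### 2.3 Probabilistic Tools

We use symmetrization, Khintchine's inequality, and the DKW inequality $\mathbb P(\|F_n-\mathrm{id}\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}$. Bernstein's inequality is used in its maximal form: for independent centred variables $|\xi_i|\le1$ with total variance at most $s$,
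$$\mathbb P\Big(\max_l\Big|\sum_{i\le l}\xi_i\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2s+2y/3}\Big).$$

Next, let $\xi_i$ be any independent random variables, let $f_i$ be bounded, and let $I$ range over a nested family of subintervals of an interval $E$. Then
$$\mathbb E\sup_I\Big|\sum_i\big((f_i\mathbf 1_I)(\xi_i)-\mathbb E(f_i\mathbf 1_I)(\xi_i)\big)\Big|\le4\Big(\sum_i\mathbb E(f_i^2\mathbf 1_E)(\xi_i)\Big)^{1/2}.\tag{2.3}$$
Indeed, after symmetrizing and conditioning on the $\xi_i$, the sums are partial sums of one Rademacher series, and Doob's inequality applies.

Finally, for a cell $I$ set $\hat I=\{u\in\mathbb I:F_n(u)\in I\}$, so that $R_i/n\in I$ if and only if $U_i\in\hat I$. The endpoints of $\hat I$ and $I$ differ by at most $\|F_n-\mathrm{id}\|_\infty$. Comparing averages through the affine map between the two intervals gives
$$\Big|\int_{\hat I}c(u,v)\,du-\int_Ic(u,v)\,du\Big|\lesssim|\lambda(\hat I)-\lambda(I)|+\lambda(I)\|F_n-\mathrm{id}\|_\infty.\tag{2.4}$$
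As a sum of spacings, $\lambda(\hat I)$ is distributed as a uniform order statistic of index $n\lambda(I)+O(1)$.

## 3 Minimax Risks and the Price of Separation

We state the two main results and prove their lower bounds. The proofs are completed at the end of Section 5.

**Theorem 3.1.** *Uniformly in $G\in\mathcal G$,*
$$\mathcal R^*_{\rm mean}(G)\asymp\|a\|_2,\qquad\mathcal R^*_{\rm pt}(G)\asymp\|a\|_{3/2},\qquad\mathcal R^*_{\max}(G)\asymp\|a\|_*.$$
*Each bound is attained by an estimator which knows neither $F$ nor $G$.*

**Theorem 3.2.** *The price of separation satisfies*
$$P_{\rm mean}(n)\asymp1,\qquad P_{\rm pt}(n)\asymp(\log n)^{1/9},\qquad P_{\max}(n)\asymp1.$$

All lower bounds use the same perturbations of $\Pi$. Fix a Lipschitz function $\varphi:\mathbb R\to[-1,1]$ vanishing outside $(-\frac14,\frac14)$, with $\varphi(0)=1$ and $\int\varphi=0$. For a sufficiently small constant $b=b(L)\in(0,\frac12]$ put
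$$\varphi_{\delta,x}(u)=b\delta\,\varphi\Big(\frac{u-x}\delta\Big),\qquad\varphi_{0,x}=0,\qquad e_k(v)=\mathbf 1_{T_k}(1-v)-\mathbf 1_{T_k}(v).$$
Let each $\psi_k$ be a signed sum of bumps $\varphi_{\delta,x}$ with $\delta\le1$ and disjoint supports in $\mathbb I$. Then
$$c(u,v)=1+\sum_k\psi_k(u)e_k(v)\quad\text{and}\quad r(u)=\mathbb EY+\sum_k2^{k/3}a_k\psi_k(u)\tag{3.1}$$
are the density of a copula in $\mathcal C_L$ and its regression function. Moreover,
$$n\iint\varphi_{\delta,x}(u)^2e_k(v)^2\,du\,dv\le b^22^k\delta^3.\tag{3.2}$$

**Lemma 3.3.** *Let $f_j:\mathbb I^2\to\mathbb R$ be finitely many functions with disjoint supports, satisfying $\iint f_j=0$, $|f_j|\le\tau\le\frac12$ and $n\iint f_j^2\le\tau^2$. Draw independent uniform signs $\sigma_j$, and then a sample of size $n$ from the density $1+\sum_j\sigma_jf_j$. Given the sample, the signs are independent, and their conditional means $\bar\sigma_j$ satisfy $\mathbb E\bar\sigma_j^4\le C\tau^4$ with an absolute constant $C$.*

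*Proof.* The likelihood factorizes as $\prod_j\prod_i(1+\sigma_jf_j(U_i,V_i))$. This gives conditional independence and $\bar\sigma_j=\tanh\sum_i\xi_i$, where $\xi_i=\operatorname{artanh}f_j(U_i,V_i)$. We have $|\operatorname{artanh}y-y|\le y^2$ for $|y|\le\frac12$. Hence, given $\sigma$, the $\xi_i$ are i.i.d., bounded by $2\tau$, and have mean and second moment $O(\tau^2/n)$. Expanding the fourth power gives $\mathbb E(\sum_i\xi_i)^4\le C\tau^4$. ∎

**Lemma 3.4.** *The lower bounds in Theorem 3.1 hold.*

*Proof.* For $z\in\mathcal Z$ put $\delta_k=2^{-k/3}z_k$, so that $\delta_k^3\le(k+1)2^{-k}\le\min\{1,2^{1-k/2}\}$. For $x\in[\frac14,\frac34]$ take $\psi_k=\varphi_{\delta_k,x}$ in (3.1). Then
$$r(x)-\mathbb EY=b\sum_ka_kz_k=:2\eta,$$
whereas $r\equiv\mathbb EY$ under $\Pi$. By (3.2), the likelihoods $\ell_x$ satisfy
$$\mathbb E_\Pi\,\ell_x\ell_{x'}\le\exp\Big(b^2\sum_{k:\,\delta_k>|x-x'|}z_k^3\Big).\tag{3.3}$$

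*Pointwise error.* Let $\|z\|_3\le1$ and $x=x'=\frac12$. Then (3.3) is at most $2$, so the two sample distributions have total variation distance at most $\frac12$. The error probabilities of the test $|\hat r(\frac12)-\mathbb EY|\ge\eta$ therefore sum to at least $\frac12$, and $\mathcal R_{\rm pt}(\hat r,G)\ge\eta/4$. Maximizing over $z$ gives the claim.

*Maximal error.* Let $z\in\mathcal Z$, and let $x,x'$ be independent and uniform on $[\frac14,\frac34]$. The condition $\delta_k>s$ forces $k<2+6\log_2(1/s)$, so the sum in (3.3) is at most $3+6\log_2(1/|x-x'|)$. For small $b$ the average of (3.3) is thus at most $2$. We conclude as before, testing $\Pi$ against the mixture over $x$ by means of $\sup_u|\hat r(u)-\mathbb EY|\ge\eta$.

*Mean error.* Now put $\delta_k=1/\lceil2^{k/3}\rceil$ and
$$\psi_k=\sum_{l=1}^{1/\delta_k}\sigma_{kl}\,\varphi_{\delta_k,(l-1/2)\delta_k}$$
with independent uniform signs. Let $\sigma'$ be a copy of $\sigma$ that is conditionally independent of it given the sample. Lemma 3.3 with $\tau=b$ shows that $\mathbb E|\sigma_{kl}-\sigma'_{kl}|=1-\mathbb E\bar\sigma_{kl}^2\ge\frac12$ for small $b$.

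At a point $u$, at most one bump of each level $k$ is nonzero. Its contribution to $r(u)$ has a deterministic modulus $w_k(u)$, and $\int w_k\asymp a_k$. Given the sample, the differences $\sigma_{kl}-\sigma_{kl}'$ are independent and symmetric. The inequalities of Khintchine and Jensen therefore give
$$2\,\mathbb E|\hat r(u)-r_\sigma(u)|\ge\mathbb E|r_\sigma(u)-r_{\sigma'}(u)|\gtrsim\Big(\sum_kw_k(u)^2\Big)^{1/2}.$$
Integrating over $u$ and using Minkowski's inequality yields $\mathcal R_{\rm mean}(\hat r,G)\gtrsim\|a\|_2$. ∎

We turn to the obstruction to separation. For some marginals the biases from about $\log n$ strips $T_k$ add up, which forces an estimator to undersmooth most strips. For other marginals a single strip dominates, and undersmoothing it is costly.

**Proposition 3.5.** *Suppose that $\hat r(\frac12)=\sum_iW_iY_i$, where the weights are functions of $(U_j,V_j)_{j\le n}$ which do not depend on $G$. Then*
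$$\rho:=\sup_{G\in\mathcal G,\ \|g\|_{3/2}<\infty}\ \sup_{A\in\mathcal C_L}\frac{\mathbb E|\hat r(\frac12)-r(\frac12)|}{n^{-1/3}\|g\|_{3/2}}\gtrsim(\log n)^{1/9}.$$

*Proof.* Assume $\rho<\infty$. The error
$$\Delta(f)=\sum_iW_if(V_i)-\int_0^1f(v)c(\tfrac12,v)\,dv$$
is linear in $f$. Let $k$ range over the $q\asymp\log n$ integers in $[J/2,J]$, and put $f_k=2^{k/3}e_k/\int e_k^2$ and $\Delta_k=\Delta(f_k)$.

*Step 1.* We claim that for all $A\in\mathcal C_L$ and $w\in\mathbb R^q$,
$$\mathbb E|\langle w,\Delta\rangle|\lesssim\rho\|w\|_{3/2}.\tag{3.4}$$
The functions $s_k=e_0+\dots+e_k$ are nondecreasing and $e_k=s_k-s_{k-1}$. Hence $\sum_kw_kf_k=g_1-g_2$ with nondecreasing $g_1,g_2$ satisfying
$$|g_1|,|g_2|\lesssim\sum_{j\ge0}\ \sum_{k\ge j}n2^{-2k/3}|w_k|\,|e_{k-j}|.$$
By disjointness of supports, the inner sum has $L^{3/2}$-norm $\lesssim n^{1/3}2^{-2j/3}\|w\|_{3/2}$. So $g_1$ and $g_2$ have norm $\lesssim n^{1/3}\|w\|_{3/2}$. Adding a small multiple of the identity to both makes them strictly increasing without changing their difference. This proves (3.4).

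*Step 2.* We apply (3.4) with $w$ random and independent of the sample. Uniform signs and Khintchine's inequality give $\mathbb E\|\Delta\|_2\lesssim\rho q^{2/3}$.

Next let the $w_k$ be independent copies of a symmetric $\frac43$-stable variable $\omega$. Then $\langle w,y\rangle$ has the law of $\|y\|_{4/3}\,\omega$, and $\mathbb P(|\omega|>t)\lesssim t^{-4/3}$. Splitting the coordinates at $q^{3/4}$ yields
$$\mathbb E\|w\|_{3/2}\le q\,\mathbb E\big[|\omega|;|\omega|>q^{3/4}\big]+\Big(q\,\mathbb E\big[|\omega|^{3/2};|\omega|\le q^{3/4}\big]\Big)^{2/3}\lesssim q^{3/4}.$$
Thus $\mathbb E\|\Delta\|_{4/3}\lesssim\rho q^{3/4}$. Both bounds hold for every $A\in\mathcal C_L$.

*Step 3.* Put $\eta=q^{-2/9}$ and $\delta_k=\eta2^{-k/3}$. In (3.1) take $\psi_k=\sigma_k\varphi_{\delta_k,1/2}$ with independent uniform signs, and $\psi_k=0$ for $k<J/2$. Then
$$\theta_k:=\sum_iW_if_k(V_i)=b\eta\sigma_k+\Delta_k$$
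is a function of the sample. Step 2 gives
$$\mathbb E\|\theta\|_2\lesssim(1+\rho)q^{2/3},\qquad\mathbb E\|\theta\|_{4/3}\lesssim(1+\rho)q^{3/4}.$$
By (3.2) and $\delta_k\le\eta2^{-J/6}$, Lemma 3.3 applies with $\tau=\eta^{3/2}=q^{-1/3}$. Hence $\mathbb E\|\bar\sigma\|_4\lesssim q^{-1/12}$. Hölder's inequality shows that
$$bq^{7/9}=\langle\sigma,\theta-\Delta\rangle\le|\langle\sigma,\Delta\rangle|+|\langle\sigma-\bar\sigma,\theta\rangle|+\|\bar\sigma\|_4\|\theta\|_{4/3}.\tag{3.5}$$
Conditioning on $\sigma$ and using (3.4) with $w=\sigma$ gives $\mathbb E|\langle\sigma,\Delta\rangle|\lesssim\rho q^{2/3}$. Conditioning on the sample and using the conditional independence of the signs gives $\mathbb E|\langle\sigma-\bar\sigma,\theta\rangle|\le\mathbb E\|\theta\|_2$.

By Markov's inequality, with positive probability each of the four variables on the right of (3.5) is at most five times its expectation. Consequently
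$$q^{7/9}\lesssim(1+\rho)\big(q^{2/3}+q^{3/4-1/12}\big)=2(1+\rho)q^{2/3},$$
which proves the assertion. ∎

## 4 Mean and Pointwise Error of Graded Checkerboard Approximations

In this section and the next we assume $g(\frac12)=0$, which is possible because our estimators are translation equivariant. Then $|g(t)|+|g(1-t)|=D(t)$.

We give each observation its own resolution. Let $N_1,\dots,N_n$ be powers of two depending only on $Y_1,\dots,Y_n$, and let $N$ be a deterministic power of two such that
$$n^{1/3}\le N\le n^{2/5},\qquad N_i\le N,\qquad\frac1n\sum_i\frac1{N_i}\le\frac6N.\tag{4.1}$$
Spread mass $1/n$ uniformly over each rectangle $I^{N_i}(R_i/n)\times I^n_{S_i}$. We call the copula of the resulting distribution the *empirical graded checkerboard approximation*.

For a function $f$ on $(0,1)$ put
$$m_f(t)=\frac1n\sum_if(V_i)N_i\mathbf 1\{R_i/n\in I^{N_i}(t)\}.$$
The distribution just constructed has uniform second marginal. Its first marginal has density $m_1>0$, with distribution function $M$, say. Inserting $F_n$ and $G_n$ into the kernel of its copula therefore gives
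$$\hat r(x)=\frac{m_g(t^*)}{m_1(t^*)},\qquad t^*=M^{-1}(F_n(x)).\tag{4.2}$$
This is a Sklar estimator whenever the $N_i$ depend only on the ranks.

Let $\lceil y\rceil_2$ be the least power of two not smaller than $y\ge1$, and let $d_i=\min\{S_i,n+1-S_i\}$. Let $\hat y$ minimize $(\sum_i|Y_i-y|^{3/2})^{2/3}$, with minimum $\hat H$, and put
$$h_i=\max\Big\{n^{-1/3},\big(|Y_i-\hat y|/\hat H\big)^{1/2}\Big\}.$$

**Proposition 4.1.** *For all $G\in\mathcal G$, the estimator (4.2) satisfies the following bounds.*

1. *If $N_i=\lceil d_i^{1/3}\rceil_2$, then $\mathcal R_{\rm mean}(\hat r,G)\lesssim\|a\|_2$.*
2. *If $N_i=\lceil(\log n)^{2/9}d_i^{1/3}\rceil_2$, then $\mathcal R_{\rm pt}(\hat r,G)\lesssim(\log n)^{1/9}\|a\|_{3/2}$.*
3. *If $N_i=\lceil1/h_i\rceil_2$, then $\mathcal R_{\rm pt}(\hat r,G)\lesssim\|a\|_{3/2}$.*

The three statements follow from one bias–variance bound. Write $\Sigma_f=\frac1n(\sum_if(V_i)^2N_i)^{1/2}$.

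**Lemma 4.2.** *Under (4.1), for all $A\in\mathcal C_L$ and $x\in\mathbb I$,*
$$\mathbb E|\hat r(x)-r(x)|\lesssim\mathbb E\Sigma_g+\mathbb E\,\frac1n\sum_i\frac{|Y_i|}{N_i}.$$
*If also $\#\{i:N_i=2^j\}\le2\cdot8^j$ for all $j$, then $\mathbb E\|\hat r-r\|_1\lesssim\mathbb E\Sigma_g$.*

*Proof.* Write $\mathbf U=(U_i)_{i\le n}$ and $\mathbf V=(V_i)_{i\le n}$. Given $\mathbf V$, the $N_i$ are fixed and the $U_i$ are independent with densities $c(\cdot,V_i)$. For $f\in\{g,1\}$ and $1\le 2^j\le N$ set
$$\gamma_j(u)=\frac1n\sum_{N_i=2^j}f(V_i)c(u,V_i),\qquad\alpha_j=\frac1n\sum_{N_i=2^j}|f(V_i)|,\qquad\beta_f=\sum_j(P_j\gamma_j-\gamma_j),$$
where $P_j$ averages over the cells of resolution $2^j$. Since $\gamma_j$ is $L\alpha_j$-Lipschitz,
$$|\beta_f|\le\frac Ln\sum_i\frac{|f(V_i)|}{N_i}.\tag{4.3}$$
Let $\varepsilon=n^{-2/5}$ and $\Omega_0=\{\|F_n-\mathrm{id}\|_\infty\le\varepsilon\}$. By (4.1) and the Cauchy–Schwarz inequality,
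$$\varepsilon\le1/N\le\sqrt{N/n},\qquad\|f\|_1\sqrt{N/n}\lesssim\mathbb E\Sigma_f.\tag{4.4}$$

*Step 1: the error at a fixed $t$.* With $r_f(t)=\int f(v)c(t,v)\,dv$, we show that
$$\mathbb E\big[|m_f(t)-r_f(t)-\beta_f(t)|;\Omega_0\big]\lesssim\mathbb E\Sigma_f.\tag{4.5}$$
Put $I_j=I^{2^j}(t)$ and $\nu_j(I)=\frac1n\sum_{N_i=2^j}f(V_i)\mathbf 1_I(U_i)-\int_I\gamma_j$. The expression inside the modulus equals
$$\sum_j2^j\nu_j(I_j)+\sum_j2^j\big(\nu_j(\hat I_j)-\nu_j(I_j)\big)+\sum_j2^j\Big(\int_{\hat I_j}\gamma_j-\int_{I_j}\gamma_j\Big)+\Big(\sum_j\gamma_j(t)-r_f(t)\Big).$$
We bound the four terms in turn.

- Given $\mathbf V$, the first term is centred with variance at most $(1+L)\Sigma_f^2$.
- On $\Omega_0$, the intervals $\hat I_j$ and $I_j$ differ by two pieces of length at most $\varepsilon$, attached to the endpoints of $I_j$. By (2.3), applied given $\mathbf V$, the second term contributes $\lesssim\mathbb E\Sigma_f\sum_j(2^j\varepsilon)^{1/2}\lesssim\mathbb E\Sigma_f$.
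- By (2.4), on $\Omega_0$ the third term has modulus $\lesssim(\Xi+\varepsilon)\sum_j\alpha_j$, where $\Xi=\sum_j|2^j\lambda(\hat I_j)-1|$. The variable $\Xi$ depends only on $\mathbf U$, and $\mathbb E\Xi\lesssim\sum_j(2^j/n)^{1/2}\lesssim\sqrt{N/n}$. Since $\mathbb E[\sum_j\alpha_j\mid\mathbf U]\le(1+L)\|f\|_1$, the bound (4.4) applies.
- The fourth term is the centred mean of the i.i.d. variables $f(V_i)c(t,V_i)$. By symmetrization its expected modulus is $\lesssim\frac1n\mathbb E(\sum_if(V_i)^2)^{1/2}\le\mathbb E\Sigma_f$.

This proves (4.5). For $f=1$ it gives, together with (4.3),
$$\mathbb E\big[|m_1(t)-1|;\Omega_0\big]\lesssim\sqrt{N/n}.\tag{4.6}$$

*Step 2: the normalization.* Put $C_1=48(1+L)$. Let $\Omega_1$ be the event that, for the midpoint $t$ of every cell of resolution $N$,
$$\sum_i\mathbf 1\{|U_i-t|\le2/N_i\}\le\frac{C_1n}N,\qquad\sum_i\frac{\mathbf 1\{|U_i-t|\le2/N\}}{N_i}\le\frac{C_1n}{N^2}.$$
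Given $\mathbf V$, both sums have independent terms in $[0,1]$, and their means are at most half the stated bounds. Bernstein's inequality gives $\mathbb P(\Omega_1^c\mid\mathbf V)\lesssim Ne^{-n^{1/5}}$.

We always have $|\hat r-r|\le\sum_i|Y_i|+(1+L)\|g\|_1$. Conditioning on $\mathbf U$ for $\Omega_0^c$ and on $\mathbf V$ for $\Omega_1^c$ shows that these events contribute $\lesssim n^2e^{-n^{1/5}}\|g\|_1\lesssim\mathbb E\Sigma_g$ to the risk.

Now work on $\Omega_0\cap\Omega_1$. Observation $i$ contributes $\frac1n\mathbf 1\{R_i/n\le t\}$ to $M(t)$ unless $R_i/n\in I^{N_i}(t)$. The first inequality defining $\Omega_1$ therefore gives $|M(t)-t|\le1/n+C_1/N$ for all $t$, whence $|t^*-x|\lesssim1/N$.

Moreover, $I^N(t)$ contains at least $n/(2N)$ of the points $R_i/n$. The second inequality and Cauchy–Schwarz give
$$m_1(t)\ge\frac1n\sum_{R_i/n\in I^N(t)}N_i\ge\frac1n\cdot\frac{(n/(2N))^2}{C_1n/N^2}=\frac1{4C_1}.$$

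*Step 3: conclusion.* The ratio $m_g/m_1$ is constant on $I^N(t^*)$, and both the supremum and the Lipschitz constant of $r$ are $\lesssim\|g\|_1$. Averaging over that cell, we obtain on $\Omega_0\cap\Omega_1$
$$|\hat r(x)-r(x)|\lesssim\frac{\|g\|_1}N+N\int_{|t-x|\le C/N}\big(|m_g-r|+\|g\|_1|m_1-1|\big)(t)\,dt.$$
By (4.4)–(4.6),
$$\mathbb E|\hat r(x)-r(x)|\lesssim\mathbb E\Sigma_g+N\int_{|t-x|\le C/N}\mathbb E|\beta_g(t)|\,dt.$$
The first assertion follows from (4.3).

For the second we integrate over $x$, so it suffices to show $\|\beta_g\|_2\lesssim\Sigma_g$. If $j\le j'$, then $P_{j'}\gamma_{j'}-\gamma_{j'}$ is orthogonal to $P_j\gamma_j-P_{j'}\gamma_j$. Hence
$$|\langle P_j\gamma_j-\gamma_j,\,P_{j'}\gamma_{j'}-\gamma_{j'}\rangle|\le L^2\alpha_j\alpha_{j'}4^{-j'}=L^2(2^{-j}\alpha_j)(2^{-j'}\alpha_{j'})2^{j-j'}.$$
Summing gives $\|\beta_g\|_2^2\lesssim\sum_j4^{-j}\alpha_j^2$. The counting assumption and Cauchy–Schwarz give $\alpha_j^2\le2\cdot8^jn^{-2}\sum_{N_i=2^j}Y_i^2$, which completes the proof. ∎

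*Proof of Proposition 4.1.* In the first two cases $N_i=\lceil\kappa d_i^{1/3}\rceil_2$, with $\kappa=1$ and $\kappa=(\log n)^{2/9}$ respectively. Since $\sum_id_i^{-1/3}\le3n^{2/3}$, condition (4.1) holds with $N=\lceil\kappa n^{1/3}\rceil_2$. Write $\bar V_i=\min\{V_i,1-V_i\}$.

(1) The counting assumption of Lemma 4.2 holds. If $\bar V_i\in T_k$, then $\mathbb E[d_i\mid V_i]\le1+n\bar V_i\le2^{k+1}$. In $\Sigma_g$, we bound the terms with $\bar V_i\in T_0$ by their $\ell^1$-norm and apply Jensen's inequality to the others. With (2.1) this yields
$$\mathbb E\Sigma_g\lesssim a_0+\Big(\frac1n\sum_{k\ge1}2^{k/3}\int_{T_k}D^2d\lambda\Big)^{1/2}\lesssim\|a\|_2.$$

(2) Put $H=(\sum_i|Y_i|^{3/2})^{2/3}$. The same splitting and (2.2) give
$$\frac{\mathbb EH}n\le a_0+\frac1n\Big(n\int_{t_0}^{1/2}D^{3/2}d\lambda\Big)^{2/3}\lesssim\|a\|_{3/2}.\tag{4.7}$$
At least $d_i$ responses have modulus at least $|Y_i|$, so $d_i|Y_i|^{3/2}\le H^{3/2}$. It follows that $\sum_iY_i^2d_i^{1/3}\le H^2$, and so $\Sigma_g\le\sqrt{2\kappa}\,H/n$. By Hölder's inequality,
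$$\frac1n\sum_i\frac{|Y_i|}{N_i}\le\frac H{\kappa n}\Big(\sum_i\frac1{d_i}\Big)^{1/3}\lesssim\frac{(\log n)^{1/3}}\kappa\cdot\frac Hn.$$
Both bounds are of order $(\log n)^{1/9}H/n$, and (4.7) applies.

(3) We have $h_i\le1$ and $\sum_ih_i^3\le2$, so (4.1) holds with $N=\lceil n^{1/3}\rceil_2$. Further, $\hat H\le H$ and $n^{2/3}|\hat y|\le H+\hat H$, whence $|Y_i|\le3Hh_i^2$. Thus $\Sigma_g$ and $\frac1n\sum_i|Y_i|/N_i$ are both at most $6H/n$, and (4.7) applies again. ∎

## 5 Maximal Error of a Minimum Distance Estimator

For the maximal error we fit a copula to all strips jointly. Put $\hat V_i=(S_i-\frac12)/n$, and let $\mu_n$ be the empirical measure of the points $(R_i/n,\hat V_i)$. Let $\mathcal B_k$ consist of the subintervals of $T_k$ and those of $1-T_k$, and let $\mathcal I_k$ consist of the dyadic cells of length at least $2^{-k/3}$. For $A\in\mathcal C_L$ define
$$Q_k(u,A)=\max_{u\in I\in\mathcal I_k}\Big(n\lambda(I)\sup_{B\in\mathcal B_k}|(\mu_n-\mu_A)(I\times B)|-2^k\lambda(I)^3\Big)_+,$$
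$$\Gamma(A)=\max_{u\in\mathbb I}\ \max_{0\le m\le J}\ \frac1{m+1}\sum_{k\le m}Q_k(u,A).$$
For each of the finitely many rank configurations, choose $\hat A\in\mathcal C_L$ with $\Gamma(\hat A)\le\inf_{\mathcal C_L}\Gamma+1$. Denote its density by $\hat c$.

**Proposition 5.1.** *The Sklar estimator with kernel $\hat c(u,v)\,dv$ satisfies $\mathcal R_{\max}(\hat r,G)\lesssim\|a\|_*$ for all $G\in\mathcal G$.*

We first show that the true copula fits the ranks well.

**Lemma 5.2.** *If the sample has copula $A\in\mathcal C_L$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim n^{-1/3}$ and $\mathbb E[\Gamma(A)^{1/3};\Omega]\lesssim1$.*

*Proof.* The sets $\mathcal J_k=\{i:\hat V_i\in T_k\cup(1-T_k)\}$ are disjoint, are determined by $\mathbf V$, and have at most $2^{k+2}$ elements. For $I\in\mathcal I_k$ write $h=\lambda(I)$ and $p=2^kh^3\ge1$. Put
$$\nu(I,B)=\sum_{\hat V_i\in B}\Big(\mathbf 1_I(U_i)-\int_Ic(u,V_i)\,du\Big),\qquad\zeta(f,B)=\sum_{\hat V_i\in B}f(V_i)-n\int_Bf\,d\lambda.$$
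Then
$$n(\mu_n-\mu_A)(I\times B)=\nu(I,B)+\sum_{\hat V_i\in B}(\mathbf 1_{\hat I}-\mathbf 1_I)(U_i)+\int_I\zeta(c(u,\cdot),B)\,du.$$
Call the three terms $E_1,E_2,E_3$. Define $Q^{(l)}_k(u)=\max_{u\in I\in\mathcal I_k}(h\sup_B|E_l|-p/3)_+$, and define $\Gamma^{(l)}$ from these as above. Then $\Gamma(A)\le\Gamma^{(1)}+\Gamma^{(2)}+\Gamma^{(3)}$.

*The first term.* Condition on $\mathbf V$ and order $\mathcal J_k$ by rank. Then $h\nu(I,B)$ is a difference of two partial sums of independent centred variables, bounded by one and with total variance $\lesssim p$. Bernstein's inequality gives
$$\mathbb P\big(h\sup_B|E_1|>p/3+y\mid\mathbf V\big)\le2e^{-(p+y)/C}\qquad(y\ge0).$$
For fixed $u$, the values of $p$ are distinct positive integers. Summing over them shows that $\mathbb E[\exp(Q_k^{(1)}(u)/C_2)\mid\mathbf V]\le C_2$ for some $C_2$.

The $Q_k^{(1)}(u)$ are conditionally independent in $k$, and $\sum_{k\le m}Q_k^{(1)}$ is constant on each of at most $2^m$ cells. Hence
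$$\mathbb P(\Gamma^{(1)}>y)\le\sum_{m\ge0}\big(2C_2e^{-y/C_2}\big)^{m+1},$$
and so $\mathbb E\Gamma^{(1)}\lesssim1$.

*The second term.* Put $\varepsilon=\sqrt{(\log n)/n}$ and let $\Omega$ be the event on which the following hold.

(a) $\|F_n-\mathrm{id}\|_\infty\le\varepsilon$, and $|\lambda(\hat I)-h|\le C\varepsilon\sqrt h$ for all $I\in\mathcal I_J$.

(b) If $2^k\le n^{1/10}$, no $U_i$ with $i\in\mathcal J_k$ is within $\varepsilon$ of an endpoint of a cell in $\mathcal I_k$.

(c) If $2^k>n^{1/10}$, then $|\nu(I',B)|\le2^{k/3}/12$ for all $B\in\mathcal B_k$ and all intervals $I'$ of length at most $\varepsilon$.

Condition (a) fails with probability $\lesssim1/n$, by the DKW inequality and by Bernstein's inequality for the binomial counts that determine an order statistic. Condition (b) fails with probability $\lesssim\sum_{2^k\le n^{1/10}}2^{4k/3}\varepsilon\lesssim n^{-1/3}$.

For (c), condition on $\mathbf V$. Only polynomially many index sets $\{i:\hat V_i\in B\}$ occur. At an additive cost of $O(1)$, each $I'$ can be sandwiched between intervals with endpoints in $\frac1n\mathbb Z$. Bernstein's inequality and a union bound show that, outside an event of probability $\lesssim1/n$, all the quantities in (c) satisfy
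$$|\nu(I',B)|\lesssim\sqrt{2^k\varepsilon\log n}+\log n.$$
The right side is $o(2^{k/3})$ uniformly for $n^{1/10}<2^k\le n$. Thus $\mathbb P(\Omega^c)\lesssim n^{-1/3}$.

On $\Omega$ we have $E_2=0$ if $2^k\le n^{1/10}$. For the other $k$, conditions (a) and (c) together with (2.4) give
$$h|E_2|\le\frac{h2^{k/3}}6+C2^kh^{3/2}\varepsilon\le\frac p3+C'2^k\varepsilon^2,$$
where we used $h2^{k/3}=p^{1/3}\le p$. Therefore $\sum_{k\le m}Q^{(2)}_k\lesssim2^m(\log n)/n\lesssim m+1$, and $\Gamma^{(2)}\lesssim1$ on $\Omega$.

*The third term.* Let $|f|\le1$, and let $B$ be an initial interval of $(0,t_k]$. One of the sets $\{i:\hat V_i\in B\}$ and $\{i:V_i\in B\}$ contains the other, and the size of the first is within one of $n\lambda(B)$. Hence
$$|\zeta(f,B)|\le\Big|\sum_i(f\mathbf 1_B)(V_i)-n\int_Bf\,d\lambda\Big|+\Big|\sum_i\mathbf 1_B(V_i)-n\lambda(B)\Big|+1.$$
By (2.3), taking differences and reflecting, $\mathbb E\sup_{B\in\mathcal B_k}|\zeta(f,B)|\lesssim2^{k/2}$. Now $c(u,\cdot)=c(0,\cdot)+\int_0^u\partial_1c(s,\cdot)\,ds$ with $|\partial_1c|\le L$. Thus $\zeta_k=\sup_{u,B}|\zeta(c(u,\cdot),B)|$ also satisfies $\mathbb E\zeta_k\lesssim2^{k/2}$.

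Young's inequality gives $h|E_3|\le h^2\zeta_k\le p/3+C4^{-k}\zeta_k^3$. It follows that
$$\mathbb E\big[(\Gamma^{(3)})^{1/3}\big]\lesssim\sum_k2^{-2k/3}\,\mathbb E\zeta_k\lesssim1,$$
which completes the proof. ∎

*Proof of Proposition 5.1.* Fix $u\in\mathbb I$ and put
$$z_k=\frac{2^{k/3}}{\lambda(T_k)}\sup_{B\in\mathcal B_k}\Big|\int_B(\hat c-c)(u,v)\,dv\Big|\le(1+L)2^{k/3}.$$
Let $C_3=2L+12$. If $z_k\ge2C_3$, there is a cell $I\in\mathcal I_k$ containing $u$ for which $y=2^{k/3}\lambda(I)$ lies in $(z_k/(2C_3),z_k/C_3]$. Since $\hat c-c$ is $2L$-Lipschitz in $u$,
$$n\lambda(I)\sup_{B\in\mathcal B_k}|(\mu_{\hat A}-\mu_A)(I\times B)|\ge\tfrac14y^2(z_k-2Ly)\ge3y^3.$$
By the triangle inequality, $Q_k(u,\hat A)+Q_k(u,A)\ge y^3$. So for every value of $z_k$ we have $z_k^3\lesssim1+Q_k(u,\hat A)+Q_k(u,A)$. The choice of $\hat A$ now gives
$$\sum_{k\le m}z_k^3\lesssim(1+\Gamma(A))(m+1)\qquad(0\le m\le J).$$

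For $k\ge1$, the function $g$ is monotone, of one sign and bounded in modulus by $D(t_{k-1})$ on each of $T_k$ and $1-T_k$. Integrating over its level sets and using (2.1) yields
$$\Big|\int_0^1g(v)(\hat c-c)(u,v)\,dv\Big|\lesssim a_0+\sum_{k\ge1}a_{k-1}z_k\lesssim(1+\Gamma(A))^{1/3}\|a\|_*.$$
This holds for all $u$, and the left side never exceeds $(1+L)\|g\|_1$. By Lemma 5.2 and (2.1), its supremum over $u$ has expectation $\lesssim\|a\|_*+n^{-1/3}\|g\|_1\lesssim\|a\|_*$.

It remains to insert the empirical marginals. With $g_n$ the empirical quantile function, $\hat r(x)=\int g_n(v)\hat c(F_n(x),v)\,dv$. The additional error is thus at most
$$(1+L)\|g_n-g\|_1+L\|g\|_1\|F_n-\mathrm{id}\|_\infty.$$
The second summand has expectation $\lesssim n^{-1/2}\|g\|_1\lesssim\|a\|_\infty$. For the first, use $\|g_n-g\|_1=\int|G_n-G|\,d\lambda$ and put $\Phi(t)=\min\{t,\sqrt{t/n}\}$. Then
$$\mathbb E\|g_n-g\|_1\le2\int_{\mathbb R}\Phi(\min\{G,1-G\})\,d\lambda\le2\int_0^{1/2}\Phi'D\,d\lambda\lesssim\sum_k2^{-k/6}a_k\lesssim\|a\|_\infty.$$
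This completes the proof. ∎

*Proof of Theorems 3.1 and 3.2.* Theorem 3.1 follows from Lemma 3.4, parts (1) and (3) of Proposition 4.1, and Proposition 5.1.

The estimators in parts (1) and (2) of Proposition 4.1 and in Proposition 5.1 are Sklar estimators, which gives the upper bounds in Theorem 3.2. Trivially $P_\diamond(n)\ge1$. Finally, $\mathcal R^*_{\rm pt}(G)\lesssim n^{-1/3}\|g\|_{3/2}$ by Theorem 3.1 and (2.2). Proposition 3.5 applies to every Sklar estimator, so $P_{\rm pt}(n)\gtrsim(\log n)^{1/9}$. ∎

## 6 Consequences and Examples

In Theorem 3.2 the unfavourable marginal may change with $n$. The next result shows that the loss also occurs for a fixed one.

**Corollary 6.1.**

1. *For $G\in\mathcal G$, we have $\mathcal R^*_{\rm pt}(G)=O(n^{-1/3})$ if and only if $\mathbb E|Y|^{3/2}<\infty$. The estimator in Proposition 4.1(3) attains this rate for all such $G$.*
2. *For every sequence $(\hat r_n)$ of Sklar estimators there is a $G\in\mathcal G$ with $\mathbb E|Y|^{3/2}<\infty$ such that, for infinitely many $n$,*
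$$\mathcal R_{\rm pt}(\hat r_n,G)\ge\epsilon_n:=n^{-1/3}\frac{(\log n)^{1/9}}{\log\log n}.$$

*Proof.* Part (1) follows from Theorem 3.1, Proposition 4.1(3) and (2.2), since $t_0\to0$.

For (2), put $p_n(f)=\epsilon_n^{-1}\sup_A\mathbb E|\Delta(f)|$, with $\Delta$ as in the proof of Proposition 3.5. The weights lie in $[0,1]$, so $p_n$ is a continuous seminorm on $L^{3/2}$. Suppose that $\sup_np_n(g)<\infty$ for all strictly increasing $g\in L^{3/2}$. Writing $f=(f+\mathrm{id})-\mathrm{id}$ extends this to the closed cone of nondecreasing functions.

By Baire's theorem, $\sup_np_n$ is bounded on a relative neighbourhood of some point $f_0$ of this cone. Since $p_n(f)\le p_n(f_0+f)+p_n(f_0)$, homogeneity shows that $p_n(f)/\|f\|_{3/2}$ is bounded uniformly in $n$ and over the cone. This contradicts Proposition 3.5. ∎

**Example 6.2.** For the Pareto distribution $G(y)=1-y^{-\alpha}$, $y\ge1$, with $\alpha>1$, the profile $a_k$ is of order $n^{1/\alpha-1}2^{k(2/3-1/\alpha)}$. Theorem 3.1 gives the following minimax rates, with constants depending also on $\alpha$.

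| | Mean error | Pointwise error | Maximal error |
|---|---|---|---|
| $\alpha>3/2$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{1/3}$ |
| $\alpha=3/2$ | $n^{-1/3}(\log n)^{1/2}$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-1/3}\log n$ |
| $1<\alpha<3/2$ | $n^{1/\alpha-1}$ | $n^{1/\alpha-1}$ | $n^{1/\alpha-1}$ |

The first row contains the classical rates of Stone (1980, 1982), although the variance is infinite for $\alpha\le2$. In the last row, the entire regression function is estimated uniformly at the rate at which the sample mean estimates $\mathbb EY$.

**Example 6.3.** Consider the square checkerboard estimator of Schärer and Trutschnig, with $N=\lfloor n^s\rfloor$ and $0<s<\frac12$. We show that for large $n$ its worst-case ratio to the minimax risk is $\gtrsim n^{(1-s)/3}$, for both the mean and the pointwise error.

Put $t=1/(4N)$ and
$$f=\mathbf 1_{[1-t,1)}-\mathbf 1_{[1-2t,1-t)},\qquad c(u,v)=1+b(u-\tfrac12)f(v).$$
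The regression function $r_f$ of $f(V)$ has $\|r_f\|_1=bt/2$. With probability tending to one, $I^n_{S_i}\subset I_N^N$ whenever $V_i\ge1-2t$, and $\lambda(\hat I)\le2/N$ for all cells of resolution $N$. The observations with $f(V_i)\ne0$ then share one weight function, whose integral over $x$ is at most $2/n$. The estimate of $r_f$ formed with these weights therefore has $L^1$-norm at most $\frac2n|\sum_if(V_i)|=o_{\mathbb P}(t)$, and its mean error is $\gtrsim t$.

Now $f$ is a difference of two strictly increasing functions with $L^{3/2}$-norms $\lesssim t^{2/3}$. For one of them, the mean risk, and hence the pointwise risk, is $\gtrsim t$. By (2.2) both minimax risks are $\lesssim n^{-1/3}t^{2/3}$, so the ratio is $\gtrsim(nt)^{1/3}\asymp n^{(1-s)/3}$.

**Remark 6.4.** The class $\mathcal C_L$ excludes tail-dependent copulas and imposes no smoothness in the response direction. We make no claim about the price of separation in other classes. The graded checkerboards are explicit and do not use $L$. The estimator of Section 5 does use $L$, and we have not studied its computation.

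## References

- Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10, 1217–1223.
- Ansari, J. and Wiesel, J. (2026). Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.
- Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 1033–1053.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 1510–1533.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.
- Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.
- Janssen, P., Swanepoel, J. and Veraverbeke, N. (2016). Bernstein estimation for a copula derivative with application to conditional distribution and regression functionals. *TEST* 25, 351–374.
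- Kaiser, H. and Trutschnig, W. (2025). Mean and quantile regression in the copula setting: properties, sharp bounds and a note on estimation. arXiv:2510.03804.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.
- Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 824–835.
- Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Noh, H., El Ghouch, A. and Bouezmarni, T. (2013). Copula-based regression estimation and inference. *J. Amer. Statist. Assoc.* 108, 676–688.
- Schärer, K. and Trutschnig, W. (2026). Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.
- Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.
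- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.
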